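# Closed forms for Rao distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the distance on an analytic Riemannian surface has, locally, a closed form. Algebraic operations, quadratures, the classical special functions and arbitrary analytic functions of either endpoint are all allowed. A closed form exists exactly when the geodesic flow has two independent local first integrals which are rational in the direction, and then algebraic functions and logarithms suffice in suitable coordinates. In that case the equation for the connecting geodesic has the full symmetric group as its Galois group. We list the closed form cases among analytic weighted Rao metrics for elliptical densities with the same mean, and show that the gamma and von Mises families have no closed form.

*AMS subject classifications:* 62B11; 53C22; 12H05; 37J35

*Keywords:* Fisher information; Riemannian distances; Integration in finite terms

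## 1. Introduction

Rao [13] proposed to compare two members of a parametric family by the Riemannian distance of the Fisher information metric. Ever since, formulas for this distance have been sought one family at a time. An early collection is [2] and a recent one is [10]. The collections are short, and their two-parameter members have constant curvature. For other families one turns to bounds and approximations [11].

Micchelli and Noakes [9] studied elliptical densities with the same mean, under the weighted Fisher information of [3]. They reduced the problem to a metric $\chi(x_1)(\mathrm dx_1^2+\mathrm dx_2^2)$ in the plane. There the length of a geodesic is a quadrature, but it contains a constant which must first be found from an equation, in general transcendental. In their Addendum they recorded the only cases they knew in which a closed form results, namely three metrics of constant curvature. This leaves open whether there are others, and what distinguishes them.

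Here we answer these questions for all analytic surfaces, with or without symmetry. Theorem 1 shows that the distance has a local closed form if and only if the geodesic flow has two independent local rational integrals. It also shows that special functions never help: if there is a closed form at all, then in suitable coordinates there is one involving only algebraic functions and logarithms. Theorem 2 shows that the algebraic equation which then has to be solved has Galois group $S_N$, where $N$ is its degree. Theorem 3 lists the functions $\chi$ which give a closed form and computes $N$. Constant curvature is the case $N=1$. Section 5 contains the statistical consequences.

Surfaces with a maximal number of integrals are called superintegrable, and are usually studied with integrals polynomial in the momenta. In that setting Matveev [7] proved an algebraic dependence theorem related to Lemma 2. Metrics of the two kinds in Theorem 3 were constructed by Valent [16,17], following Koenigs and Matveev and Shevchishin [8]. Our contribution concerns their distances. The principle behind Lemma 1, that classical functions depend algebraically on their constants of integration, goes back to Painlevé, Kolchin and Umemura [6,15]. The treatment of the complex directions at a point as a rational curve in the space of geodesics is due to Hitchin and LeBrun; see [4].

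We now fix terminology. Throughout, $M$ is a connected real-analytic Riemannian manifold with distance $d$. Analytic functions may take complex values, and their quotients are called meromorphic. Open sets are nonempty and connected, and are shrunk when necessary. In particular, finitely many quantities algebraic over a field of meromorphic functions may be regarded as analytic functions.

A pair of distinct points is *regular* when, near it, $d(x,y)=\|v(x,y)\|$ for an analytic local inverse $v(x,y)$ of the map $v\in TM_x\mapsto(x,\exp_xv)$. Distinct points which are close enough form a regular pair.

**Definition 1.** Let $U\times V$ be an open set of regular pairs. Let $F_0$ be the field generated by all analytic functions of $x\in U$ and all analytic functions of $y\in V$. Consider fields $F_0\subset F_1\subset\dots\subset F_m$ of meromorphic functions on $U\times V$, where $F_j$ is generated over $F_{j-1}$ by either

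(a) an element algebraic over $F_{j-1}$, or

(b) the coordinates of an analytic map $Y$ into a connected complex algebraic group $G$, such that $\mathrm dY\,Y^{-1}$ has coefficients in $F_{j-1}$.

We say that $d$ has a *closed form* when $d\in F_m$ for some such $U\times V$ and some such fields. We say that $d$ is *explicit* when this can be achieved using only steps (b) with $G=\mathbb C$ or $G=\mathbb C^*$.

The groups $\mathbb C$ and $\mathbb C^*$ supply quadratures, logarithms, exponentials and radicals. The general linear groups supply solutions of linear differential equations, such as Bessel and hypergeometric functions, evaluated at any function already constructed. Abelian varieties supply elliptic and abelian functions. These are the classical operations of [15]. Our choice of $F_0$ makes the definition independent of the parameterisation. Each $F_j$ is closed under partial differentiation.

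## 2. First integrals

In this section and the next, $M$ has dimension two. Choose an orthonormal frame $e_1,e_2$ on an open set and write unit vectors as $v=\cos\theta\,e_1+\sin\theta\,e_2$. We put $z=e^{i\theta}$ and allow $z$ to be complex. The geodesic vector field is
$$X=v(z)+\Gamma(x,z)\,\partial_z,$$
where $\Gamma$ is a polynomial in $z$. The reversal $z\mapsto-z$ takes $X$ to $-X$.

**Definition 2.** A *rational integral* is a rational function $I$ of $z$, with coefficients meromorphic in $x$, such that $XI=0$. Two integrals are *independent* when $\mathrm dI\wedge\mathrm dJ\not\equiv0$.

For a regular pair, let $z(x,y)$ and $w(x,y)$ be the initial and final directions of the geodesic from $x$ to $y$. Let $\sigma$ and $\tau$ be its initial and final slopes in local coordinates. Since $v(z)=-\operatorname{grad}_xd$, any field $F_j$ containing $d$ contains $z$. The endpoints are not conjugate, so $\mathrm d_yz\ne0$ and $\mathrm d_xw\ne0$. By sliding $y$ along the geodesic we find that
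$$\tau=-z_{y_1}/z_{y_2}=-\sigma_{y_1}/\sigma_{y_2}.\tag{1}$$
By sliding $x$ we obtain relations involving only derivatives in $x$:
$$v(z)\,z=\Gamma(x,z),\qquad v(z)\,\tau=0,\qquad \mathrm d_x\tau\ne0.\tag{2}$$

**Theorem 1.** *For an analytic Riemannian surface $M$ the following are equivalent.*

(i) *The distance has a closed form.*

(ii) *Over some open subset of $M$ there are two independent rational integrals.*

(iii) *Some open subset of $M$ has coordinates in which the metric is algebraic and, on an open set of regular pairs,*
$$d(x,y)=A_0(x,y)+\sum_{j=1}^r\nu_j\log A_j(x,y),\tag{3}$$
*where the $A_j$ are algebraic functions and $\nu_j\in\mathbb C$.*

We prepare for the proof with four lemmas.

**Lemma 1.** *Condition* (i) *implies condition* (ii).

**Proof.** Let $F_{-1}=k$ be the field of meromorphic functions on $U$. The function $z(x,y)$ lies in $F_m$. It is transcendental over $k$, because it depends on $y$. Let $j\ge0$ be least such that $z$ is algebraic over $F_j$, and put $F=F_{j-1}$.

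By (1), $\tau$ is also algebraic over $F_j$. The step from $F$ to $F_j$ cannot be algebraic. Hence $z$ and $\tau$ are algebraic over $F(Y)$, where either $Y$ is as in (b), or $j=0$ and $Y$ is a finite list of functions of $y$. In the latter case we regard $Y$ as a map into an additive group $G$. From now on we differentiate only in $x$. In both cases $\mathrm d_xY\,Y^{-1}$ has coefficients in $F$.

We next vary the constants of integration in $Y$. Let $\mathcal M$ be the field of all meromorphic functions on $U\times V$. In characteristic zero a minimal prime of $\mathcal M\otimes_FF(Y,z,\tau)$ is a differential ideal. The field of fractions $E$ of the quotient is a free composite. It is generated over $\mathcal M$ by a copy $(\tilde Y,\tilde z,\tilde\tau)$ of $(Y,z,\tau)$, where $\tilde z$ is transcendental over $\mathcal M$ and $\tilde z,\tilde\tau$ satisfy (2).

Since $Y$ and $\tilde Y$ have the same logarithmic derivative, the point $Y^{-1}\tilde Y$ of $G$ has constant coordinates. So $E$ is a finite extension of $\mathcal M(\lambda_1,\dots,\lambda_r)$, where the $\lambda_i$ are constants, algebraically independent over $\mathcal M$. Regard them as new complex variables and choose a branch of a primitive element of $E$. Then $\tilde z$ and $\tilde\tau$ become analytic functions of $(x,y,\lambda)$ which are algebraic in $\lambda$ and satisfy (2). Moreover $\tilde z$ depends on some $\lambda_i$, say $\lambda_1$.

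Fix general values of $y,\lambda_2,\dots,\lambda_r$. The map $(x,\lambda_1)\mapsto(x,\tilde z)$ is then a local change of coordinates on the complex unit tangent bundle. By the first equation in (2), $X$ has no $\partial_{\lambda_1}$ component in the new coordinates. By the rest of (2), $\lambda_1$ and $\tilde\tau$ are independent first integrals of $X$. Both are algebraic over $k(z)$.

On applying $X$ to their monic minimal polynomials we see that all the coefficients are rational integrals. The differentials $\mathrm d\lambda_1$ and $\mathrm d\tilde\tau$ are combinations of the differentials of these coefficients. Therefore two of the coefficients are independent. □

The next proof adapts the counting argument of Siegel [14].

**Lemma 2.** *Any three rational integrals are algebraically dependent over $\mathbb C$.*

**Proof.** Write them as $I_j=B_j/B_0$, where the $B_j$ are polynomials in $z$ of degree at most $q$. Choose $x^0$ where their coefficients are analytic and $B_0(x^0,\cdot)\ne0$. If $P$ is a complex polynomial of degree at most $m$, then $B=B_0^mP(I_1,I_2,I_3)$ has degree at most $qm$ in $z$.

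Suppose $B\ne0$, and let its lowest Taylor term in $x-x^0$ have degree $r$. The terms of degree $r-1$ in $X(B/B_0^m)=0$ show that this term is annihilated by $v(z)|_{x^0}$. In a suitable complex linear coordinate $\zeta$, this vector is $z\partial_\zeta+z^{-1}\partial_{\bar\zeta}$. So the term equals $f(z)(\zeta-z^2\bar\zeta)^r$, where $f$ is a polynomial with $\deg f+2r\le qm$.

The functions $B$ therefore span a space of dimension at most $(qm+1)^2$. For large $m$ this is less than $\binom{m+3}3$, the dimension of the space of polynomials $P$. □

Assume now that (ii) holds. Let $k\supset\mathbb C$ be a differential field of meromorphic functions containing the coefficients of the frame and of two independent rational integrals. Let $\mathcal R$ be the kernel of $X$ in $k(z)$, a field preserved by reversal.

Put $\alpha=\langle v,\mathrm dx\rangle$ and $\Omega=\mathrm d\alpha$. The form $\Omega$ is closed, is odd under reversal, and has $X$ in its kernel. Hence, for independent $I,J\in\mathcal R$,
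$$\Omega=\rho\,\mathrm dI\wedge\mathrm dJ,\qquad\rho\in\mathcal R.\tag{4}$$
With $\partial_\theta=iz\partial_z$ we also have
$$\Omega(\partial_\theta,e_1)=-\sin\theta,\qquad\Omega(\partial_\theta,e_2)=\cos\theta.\tag{5}$$

Let $\delta$ be any derivation of the field $k$ over $\mathbb C$, not necessarily a vector field. Extend it to the algebraic closure $\bar k$, put $\delta z=0$, and define
$$\Omega(\partial_z,\delta)=\rho\,(I_z\,\delta J-J_z\,\delta I).$$
By Lemma 2 and the chain rule, this does not depend on the choice of $I,J$.

**Lemma 3.** *Let $z_0\in\bar k\cup\{\infty\}$, and let $\operatorname{ord}$ denote order in the local parameter $t=z-z_0$ or $t=1/z$. Suppose some nonzero element of $\mathcal R$ has nonzero order. Then there are $I,J\in\mathcal R$ with*
$$\operatorname{ord}I=1,\qquad\operatorname{ord}(J-\lambda)=0\quad\text{for all }\lambda\in\mathbb C.\tag{6}$$
*Any such pair is independent, and $\operatorname{ord}\rho$ is $-2$ if $z_0\in\{0,\infty\}$ and $0$ otherwise.*

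**Proof.** Let $I=I_qt^q+\cdots$ have the least positive order $q$. All orders in $\mathcal R$ are multiples of $q$. Suppose every element of order zero had its leading coefficient in $\mathbb C$. Then every element would be a formal Laurent series in $I$ over $\mathbb C$, and no two elements would be independent. So there is $J=J_0+\cdots$ with $J_0\notin\mathbb C$.

The expression $I_t\,\delta J-J_t\,\delta I$ is unchanged when a multiple of $\partial_t$ is added to $\delta$. We may therefore compute it with $\delta$ acting only on the coefficients of series in $t$, and we obtain
$$\Omega(\partial_t,\delta)=\rho\,\big(qI_q\,\delta J_0\;t^{q-1}+O(t^q)\big).\tag{7}$$
At least one of $e_1J_0$, $e_2J_0$ is nonzero, so $I$ and $J$ are independent. Comparison with (5) shows that $\operatorname{ord}\rho+q-1$ is $-2$ when $z_0\in\{0,\infty\}$ and $0$ otherwise. Since $q$ divides $\operatorname{ord}\rho$, we have $q=1$. □

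**Lemma 4.** *If* (ii) *holds, there are local coordinates in which the metric is algebraic and every rational integral is an algebraic function of position and slope.*

**Proof.** Let $k$ consist of all meromorphic functions on the open set, and put $\phi_\delta=\Omega(\partial_\theta,\delta)\in k(z)$. At a point $z_0$ where all nonzero elements of $\mathcal R$ have order zero, $\Omega(\partial_t,\delta)$ has no pole. At any other point we use (7) and Lemma 3. It follows that $\phi_\delta$ has at most simple poles at $0$ and $\infty$, and no others. Being odd, it lies in $kz+kz^{-1}$. By (5), the $k$-linear map $\delta\mapsto\phi_\delta$ has rank two and is injective on the span of $e_1,e_2$.

By taking real and imaginary parts, choose independent $I,J\in\mathcal R$ which are real for real $\theta$. They satisfy an irreducible equation $P(I,J)=0$ over $k$. Normalise one coefficient to be $1$, so that all the coefficients are real. Let $P^\delta$ be obtained by applying $\delta$ to the coefficients. Then
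$$P^\delta(I,J)+P_I\,\delta I+P_J\,\delta J=0,\qquad P_II_z+P_JJ_z=0.$$
Neither $(P_I,P_J)$ nor $(I_z,J_z)$ is zero. So $\phi_\delta=0$ if and only if $P^\delta(I,J)=0$, which by the normalisation means $P^\delta=0$.

Let $k_0$ be the field generated over $\mathbb C$ by the coefficients of $P$. We have shown that the derivations vanishing on $k_0$ have codimension two and include no nonzero vector field. Thus $k_0$ has transcendence degree two, two coefficients of $P$ are local coordinates $x_1,x_2$, and the other coefficients are algebraic functions of these.

Let $\sigma$ be the slope of $v$ in these coordinates. Applying $X$ to $P(I,J)=0$ gives
$$\sigma=-P^{\partial_1}(I,J)/P^{\partial_2}(I,J).$$
The field $k_0(I,J)$ has transcendence degree one over $k_0$, so $I$ and $J$ are algebraic in $(x,\sigma)$. By Lemma 2 so is every rational integral, and by (4) so is $\Omega$.

Finally put $L=(g_{11}+2g_{12}\sigma+g_{22}\sigma^2)^{1/2}$. Then $\pm\alpha=(L-\sigma L_\sigma)\,\mathrm dx_1+L_\sigma\,\mathrm dx_2$, whence
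$$\pm\Omega(\partial_\sigma,\partial_2)=L_{\sigma\sigma}=L^{-3}\det g.$$
So the matrix $(\det g)^{-2/3}g$ is algebraic. Its determinant is $(\det g)^{-1/3}$, and therefore $g$ is algebraic. □

**Proof of Theorem 1.** Clearly (iii) implies (i), so by Lemma 1 it remains to deduce (iii) from (ii). Use the coordinates of Lemma 4 and an algebraic frame. Work near a general unit vector, where $I,J$ are local coordinates on the space of geodesics. For short arcs the directions $z(x,y)$ and $w(x,y)$ solve
$$I(x,z)=I(y,w),\qquad J(x,z)=J(y,w).$$
The Jacobian in $(z,w)$ is nonzero, because the endpoints are not conjugate. Hence $z$ and $w$ are algebraic functions of $(x,y)$.

Fix an algebraic curve transverse to these geodesics. Let $\pi$ send a unit vector to the velocity with which its geodesic crosses the curve, and let $T_0$ be the time elapsed since the crossing. The map $\pi$ is algebraic, being determined by $I\circ\pi=I$ and $J\circ\pi=J$. By the first variation formula, $\mathrm dT_0=\alpha-\pi^*\alpha$. This is a closed algebraic form taking the value $1$ on $X$. Average its conjugates over the field of rational functions of $z$ with coefficients algebraic in $x$. We obtain a closed form $\beta$, rational in $z$, with $\beta(X)=1$.

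Since $\beta$ is closed, its residues in $z$ are constant. Integration in $z$ gives
$$\beta=\mathrm dT_1+\beta_0,\qquad T_1=R(x,z)+\sum_j\nu_j\log(z-z_j(x)),$$
where $R$ and the $z_j$ are algebraic and $\beta_0$ has no $\mathrm dz$ term. Being closed, $\beta_0$ does not depend on $z$. So $XT_1=1-\beta_0(v)$, and the last term is odd under reversal. Hence
$$T(x,z)=\tfrac12\big(T_1(x,z)-T_1(x,-z)\big)$$
satisfies $XT=1$. For short arcs on which $T$ is analytic we conclude that
$$d(x,y)=T(y,w(x,y))-T(x,z(x,y)),\tag{8}$$
and this has form (3). □

## 3. Radicals

To use (8) one must solve an algebraic equation for the initial slope. We now find its Galois group.

Call local coordinates, possibly complex-valued, *adapted* when the metric and two independent rational integrals are algebraic in them. The coordinates constructed in Lemma 4 are algebraic functions of any adapted ones, since by Lemma 2 the polynomial $P$ then has algebraic coefficients.

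Let $K$ be the field generated by the algebraic functions of $x$ and the algebraic functions of $y$, in adapted coordinates. The irreducible polynomial of $\sigma(x,y)$ over $\mathbb C(x,y)$ splits over $K$ into conjugate factors. We call their common degree $N$ the *degree* of the distance.

**Theorem 2.** *Suppose $M$ has adapted coordinates on an open subset, and that the two coordinate functions extend analytically to $M$. Then the Galois group of $\sigma$ over $K$ is the symmetric group $S_N$, and $d$ is explicit if and only if $N\le4$.*

When $d$ has a closed form, the hypothesis can always be met by shrinking $M$. As in enumerative geometry [5], the proof obtains transpositions from simple tangencies.

**Proof.** Choose a finite extension $k$ of $\mathbb C(x_1,x_2)$ containing the coefficients of an algebraic frame and of the two integrals. Let $A$ be a smooth complex algebraic surface with function field $k$, and put $K'=\mathbb C(A\times A)$. We take $k$ so large that the factorisation and the Galois group over $K'$ are the same as over $K$. With $\mathcal R$ as before,
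$$f(x,z)=f(y,w)\qquad\text{for all }f\in\mathcal R.\tag{9}$$
Every conjugate of $(z,w)$ over $K'$ also satisfies (9).

Call an irreducible hypersurface $\Delta\subset A\times A$ *mixed* when it dominates both factors. The inertia groups of the mixed hypersurfaces generate the Galois group. Indeed, by purity of the branch locus, their common fixed field defines an unramified cover of $A'\times A'$ for some Zariski open $A'\subset A$. Such a cover is dominated by a product of finite covers of $A'$. So the fixed field lies in $K$, and by the choice of $k$ it equals $K'$.

A transitive group generated by transpositions is the full symmetric group. It is therefore enough to show that at most two conjugates of $\sigma$ are ramified at a general point $(x^*,y^*)$ of a mixed hypersurface $\Delta$.

A conjugate $(z,w)$ is a Puiseux series in a local equation of $\Delta$. It has a limit $(z^*,w^*)\in\mathbb P^1\times\mathbb P^1$ and defines a valuation. Since $\Delta$ is mixed, the valuation is trivial on both copies of $k$. On each of $k(z)$ and $k(w)$ it is thus either trivial or a multiple of the order at a point. By (9), the two restrictions to $\mathcal R$ agree. We claim that some pair $I,J\in\mathcal R$ defines submersions
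$$\pi_1(x,\sigma),\qquad\pi_2(y,\tau)$$
into $\mathbb C^2$, near the two limit points in the bundle of complex tangent lines.

Suppose first that the valuation is trivial on $\mathcal R$, and take any independent $I,J$. At the limit points $I,J,\rho$ are holomorphic and $\rho\ne0$. By (4) and (5), $z^*,w^*\notin\{0,\infty\}$ and $\mathrm dI\wedge\mathrm dJ\ne0$ there, as required.

Otherwise the valuation comes from orders at points $z_0$ and $w_0$. By Lemma 3 both orders take the value $1$ on $\mathcal R$, so they coincide on $\mathcal R$. One pair $I,J$ then satisfies (6) at both points. The value of $\operatorname{ord}\rho$ shows that both or neither of $z_0,w_0$ lie in $\{0,\infty\}$. If neither does, this pair gives submersions. If both do, replace $I$ by the square of its odd part and $J$ by its even part. These give submersions in the variables $(x,z^2)$ and $(y,w^2)$. Since the slope is a fractional linear function of $z^2$, the claim follows.

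Our conjugate lies on the smooth four-dimensional manifold $W=\{\pi_1=\pi_2\}$. Choose local coordinates in which both limiting slopes are finite. Up to a nonvanishing factor, the Jacobian of the projection $W\to A\times A$ is
$$D=\det(\partial_\sigma\pi_1,\partial_\tau\pi_2).$$
The fibres of $\pi_1$ are the trajectories of the geodesic field $X_1=\partial_1+\sigma\partial_2+C\,\partial_\sigma$, where $C$ is cubic in $\sigma$. This field is tangent to $W$. The fields $X_1$, $\partial_\sigma$ and $[X_1,\partial_\sigma]$ are linearly independent. Hence so are the vectors $\partial_\sigma\pi_1$ and $X_1\partial_\sigma\pi_1$. Since $\partial_\tau\pi_2\ne0$, we obtain
$$X_1D\ne0\qquad\text{wherever }D=0.\tag{10}$$

If $D\ne0$ at the limit point, the conjugate of $\sigma$ is unramified. Otherwise the limit points over $\Delta$ fill the smooth hypersurface $D=0$. By (10) the Jacobian vanishes simply there, so $W$ is locally a two-sheeted cover branched along $\Delta$.

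It remains to show that all ramified conjugates lie on the same two sheets. Along $D=0$ the image of the differential of the projection is the tangent space of $\Delta$. This space therefore contains the direction of $\sigma^*$ in the first factor and the direction of $\tau^*$ in the second. As $\Delta$ is mixed, its tangent space meets that of each factor in a line. So $\Delta$ determines $\sigma^*$ and $\tau^*$, and hence determines $z^*$ and $w^*$ up to sign.

By (10), the map $(I,J)$ is still a submersion on $D=0$. In particular $I$ does not vanish identically there, so the valuation is trivial on $\mathcal R$. We may thus use the same $I,J$ for all ramified conjugates. Replacing $(z,w)$ by $(-z,-w)$ preserves (9) and $\sigma$, so we may also suppose that they have the same $z^*$. Because $\Omega$ is odd, (4) shows that $\mathcal R$ has a nonzero odd element $f$. The equation $f(y^*,w^*)=f(x^*,z^*)\ne0$ then fixes the sign of $w^*$. So all ramified conjugates lie on the same germ $W$, and the Galois group is $S_N$.

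If $N\le4$ we can find $\sigma$ by radicals, then $\tau$ from (1), and $z,w$ by square roots. By (8), $d$ is explicit.

Now let $N\ge5$, and suppose $d$ is explicit on $U\times V$. The equation for $\sigma$ over $\mathbb C(x,y)$ holds there, because it gives an analytic identity on the connected domain of the exponential map. Enlarge each $F_j$ by the algebraic closures of the fields of meromorphic functions on $U$ and on $V$. The field $K$ is algebraically closed in the enlarged $F_0$, which arises from it by two regular extensions. So the Galois group over $F_0$ is still $S_N$. Each later step is purely transcendental or cyclic. Since the alternating group is perfect, it is contained in the Galois group over every $F_j$. This contradicts $\sigma\in F_m$. □

## 4. Computing distances

Let $\chi$ be positive, analytic and nonconstant on an interval, and let $d_\chi$ be the distance of the metric $\chi(x_1)(\mathrm dx_1^2+\mathrm dx_2^2)$. Put $u=\chi(x_1)$ and let $x_1=h(u)$ be a local inverse. For $a\in\mathbb C$ define
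$$\omega_a(u)=\frac1{2u\sqrt{1-au}}.$$

**Theorem 3.** *The distance $d_\chi$ has a closed form if and only if some local inverse $h$ is of one of the following two kinds, the sums being finite.*

(A) *$h'=\gamma\sum_jn_j\omega_{a_j}$, where $\gamma\in\mathbb C^*$, the $a_j\in\mathbb C$ are distinct, and the $n_j$ are nonzero integers with greatest common divisor $1$. In this case $N=\sum_j|n_j|$.*

(B) *$h=Q_0(u)+\sum_{j\ge1}Q_j\big((u-b_j)^{-1/2}\big)$, where $Q_0$ is a polynomial, the other $Q_j$ are nonzero odd polynomials, and the $b_j\in\mathbb C$ are distinct. In this case*
$$N=2\deg Q_0+\sum_{j\ge1}(1+\deg Q_j),$$
*less one if some $b_j$ is zero. Here every constant has degree zero.*

*In both cases $d_\chi$ is explicit if and only if $N\le4$.*

**Proof.** Measure $\theta$ from the $x_1$-direction. Clairaut's function $p=\sqrt u\sin\theta$ is a rational integral. Along a geodesic $\mathrm dx_2/\mathrm du=h'\tan\theta$, and functions of $(u,\theta)$ are differentiated by
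$$\nabla=\partial_u-\frac{\tan\theta}{2u}\,\partial_\theta.$$

*Necessity.* Suppose there is a closed form, and let "algebraic" refer to adapted coordinates. Then $p$ is algebraic, and so is $u=p(z)^2+p(iz)^2$. Thus the lines $x_1=\text{constant}$ are algebraic curves.

Take a general pair $(x,y)$, and move its endpoints to $(x_1,x_2-s)$ and $(y_1,y_2+s')$. The value of $p$ on the connecting geodesic is a nonconstant function $f(s+s')$. It is algebraic on the product of the two lines. Therefore $f(s+s')$, $f(s)$ and $f(s')$ are algebraically dependent. By the theorem of Weierstrass and Phragmén [12], an analytic germ with this property is an algebraic function of $s$, of some $e^{\kappa s}$, or of an elliptic function of $s$. So there is a nonconstant analytic homomorphism $\epsilon$ from $\mathbb C$ to a group $G$, equal to $\mathbb C$, $\mathbb C^*$ or an elliptic curve, such that $\epsilon(x_2)$ is algebraic on the first line.

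Compose $\epsilon(x_2)$ with the crossing map $\pi$ of that line, as in the proof of Theorem 1. This gives an algebraic first integral with values in $G$, whose logarithmic derivative along $\partial_2$ is a nonzero constant. Adding its conjugates in $G$, we obtain an integral with the same property which is rational in $z$. If $G$ were elliptic, this integral would be independent of $z$ and hence constant, which is impossible. So there is an integral $e^{\kappa x_2}/R(u,z)$ with $\kappa\ne0$, or an integral $x_2-R(u,z)$, where $R$ is rational in $z$.

In the first case $\nabla R=\kappa h'R\tan\theta$. Write
$$R=r(u)z^{n_0}\prod_{j\ge1}\big(z-e^{i\theta_j(u)}\big)^{n_j}.$$
The function $\cos\theta\,\nabla R/R$ has no pole at $e^{i\theta_j}$, so $\sqrt u\sin\theta_j$ is a constant $p_j$. Hence $\theta_j'$ is either $0$ or $\pm i\omega_a$ with $a=p_j^{-2}$. Comparing the limits of the equation as $z\to0$ and $z\to\infty$, we get
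$$2\kappa h'=\sum_{j\ge1}n_j\theta_j'-i\Big(2n_0+\sum_{j\ge1}n_j\Big)\omega_0.$$
After collecting terms this is (A).

In the second case $\nabla R=h'\tan\theta$. We may take $R$ odd under both $\theta\mapsto-\theta$ and $\theta\mapsto\pi-\theta$. Then $R=u\sin\theta\cos\theta\,B(u,C)$, with $B$ rational in $C=p^2$, and
$$(u-C)B_u+\tfrac12B=h'(u).$$
A pole of $B$ of order $l$ at $C=u$ would survive on the left, multiplied by $\frac12-l$. Any other pole depending on $u$ would produce one of higher order. Hence
$$B=\sum_{l\ge0}B_l(u)C^l+\sum_j\sum_{l\ge1}B_{j,l}(u)(C-b_j)^{-l}$$
with constant $b_j$. For $l\ge1$, comparison of coefficients gives
$$B_{l-1}'=uB_l'+\tfrac12B_l,\qquad(u-b_j)B_{j,l}'+\tfrac12B_{j,l}=B_{j,l+1}'.$$
By descending induction, each $B_l$ is a polynomial in $u$ and each $B_{j,l}$ is an odd polynomial in $(u-b_j)^{-1/2}$. The remaining equation is $h'=uB_0'+\frac12B_0-\sum_jB_{j,1}'$, which gives (B).

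*Sufficiency.* In both cases $h'=\mathcal L\omega_a$ for a linear functional $\mathcal L$ acting on the variable $a$. In (A) it is a combination of evaluations. For (B), note that $\partial_a^l\omega_a$ is a multiple of $u^{l-1}(1-au)^{-l-1/2}$. Writing $\deg Q_j=2m_j-1$, we see that $\mathcal L$ combines

- the derivatives of orders $1,\dots,\deg Q_0$ at $a=0$;
- the derivatives of orders $1,\dots,m_j$ at $a=1/b_j$, when $b_j\ne0$;
- the coefficients of $\varepsilon,\varepsilon^3,\dots,\varepsilon^{2m_j-1}$ after the substitution $a=-\varepsilon^{-2}$, when $b_j=0$.

In each group the last term has a nonzero coefficient.

Put $t=\sqrt{1/u-a}$ and $\Phi_a=\arctan(pt/\cos\theta)$. Differentiation gives $\nabla\Phi_a=-\omega_a\tan\theta$, so $J=x_2+\mathcal L\Phi_a$ is a first integral. In case (A), $e^{2iJ/\gamma}$ is a rational integral, and in case (B), $J$ itself is one. Either is independent of $p$, so Theorem 1 gives a closed form. The coordinates $(u,e^{ix_2/\gamma})$ in case (A), and $(u,x_2)$ in case (B), are adapted and globally analytic. Thus Theorem 2 applies.

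*The degree.* Use subscripts $0$ and $1$ for values at the two endpoints, and put
$$\zeta=\frac{\cos\theta_0+\cos\theta_1}p,\qquad\mu=\frac1{u_0}-\frac1{u_1}=t_0^2-t_1^2,\qquad\beta_a=t_1-t_0.$$
Then $2\cos\theta_0=p(\zeta-\mu/\zeta)$ and $2\cos\theta_1=p(\zeta+\mu/\zeta)$. Together with (1), this shows that $K(\zeta)=K(\sigma)$. Since $e^{i\Phi_a}=(\cos\theta+ipt)/\sqrt{1-ap^2}$, the ratio of its values at the endpoints is
$$\frac{\zeta^2+2it_1\zeta+\mu}{\zeta^2+2it_0\zeta-\mu}=\frac{\zeta+i\beta_a}{\zeta-i\beta_a}.$$
The equation for the connecting geodesic is therefore
$$x_2-y_2=2\,\mathcal L\arctan(\beta_a/\zeta).\tag{11}$$

Equation (11) can be written $\Psi(\zeta)=\eta$ with $\Psi$ rational. In case (A),
$$\Psi=\prod_j\Big(\frac{\zeta+i\beta_{a_j}}{\zeta-i\beta_{a_j}}\Big)^{n_j},\qquad\eta=e^{i(x_2-y_2)/\gamma}.$$
In case (B), $\Psi$ is the right side of (11) and $\eta=x_2-y_2$.

Since $2t_1=\beta_a-\mu/\beta_a$, the points $\pm i\beta_a$ are nonzero and are distinct for distinct $a$. Also $\partial_a\beta_a=\beta_a/(2t_0t_1)\ne0$, so the $l$th derivative of the arctangent in $a$ has poles of order exactly $l$ at $\pm i\beta_a$. Finally $\beta_a=-\mu\varepsilon/2+O(\varepsilon^3)$, so the coefficient of $\varepsilon^{2l-1}$ is a polynomial of degree $2l-1$ in $1/\zeta$. Counting poles, we find that $\deg\Psi$ is the number in the statement.

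It remains to prove that $\Psi(\zeta)=\eta$ is irreducible over $K$. It is irreducible over $E(\eta)$, where $E$ is the algebraic closure of $\mathbb C(u_0,u_1)$. Now $\eta$ is the quotient or difference of the second adapted coordinates $\xi_0,\xi_1$ of the endpoints. Finite extensions of $E(\xi_0,\xi_1)$ inside $KE$ are ramified only where $\xi_0$ or $\xi_1$ is constant. So the intersection of $KE$ with the splitting field over $E(\eta)$ is unramified over $\eta\in E^*$ in case (A), and over $\eta\in E$ in case (B). In case (B) it is therefore $E(\eta)$. In case (A) it is $E(\eta^{1/r})$ for some $r$. Reducibility would then make $\Psi$ a proper power, contrary to the condition on the $n_j$. □

Once (11) has been solved, $\theta_0$ and $\theta_1$ are known. The length of an arc along which $u$ is strictly monotone is then
$$\left|\,\mathcal L\left[\frac1{\sqrt a}\arctan\frac{\sqrt a\,\cos\theta}{t}\right]_0^1\,\right|,\tag{12}$$
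because $\nabla$ takes the bracketed function to $\sqrt u\,\omega_a/\cos\theta$.

We have $N=1$ exactly when $h'=\gamma\omega_a$ or $h'=\gamma u^{-3/2}$. These are the metrics of constant curvature, and they include the three examples of [9].

For $\chi(s)=e^s+e^{2s}$ we have $h'=\omega_0+\omega_{-4}$ and $N=2$. Put $r_0=e^{x_1}$, $r_1=e^{y_1}$ and $\ell^2=r_0^2+r_1^2-2r_0r_1\cos(y_2-x_2)$. For nearby points,
$$d_\chi=H\Big(\frac{r_0+r_1+\ell}2\Big)-H\Big(\frac{r_0+r_1-\ell}2\Big),\qquad H(r)=\sqrt{r^2+r}+\operatorname{arsinh}\sqrt r.$$
This is Hamilton's form of Lambert's theorem for the Kepler problem [1].

**Corollary 1.** *Let $\chi(s)=s^q$ for $s>0$, where $q\ne0$. Then $d_\chi$ has a closed form if and only if $1/q$ is a positive integer or $-2/q$ is a positive odd integer. It is explicit if and only if $q\in\{1,\frac12,-2,-\frac23\}$.*

**Proof.** The function $h=u^{1/q}$ is never of kind (A). It is of kind (B) exactly in the stated cases, and then $N=|2/q|$. □

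## 5. Rao metrics

Let $P_n$ be the space of real symmetric positive definite $n\times n$ matrices, $n\ge2$. By [9], weighted Rao metrics for elliptical densities with the same mean have the form
$$b(\det\Lambda)\big(\operatorname{Tr}\Lambda^{-1}\mathrm d\Lambda\big)^2+c(\det\Lambda)\operatorname{Tr}\big((\Lambda^{-1}\mathrm d\Lambda)^2\big),\tag{13}$$
where $c>0$ and $nb+c>0$. Define $x_1$ and $\chi$ by
$$\mathrm dx_1=\sqrt{b/c+1/n}\;\mathrm d\log\det\Lambda,\qquad\chi(x_1)=c(\det\Lambda).$$

**Corollary 2.** *Let $b$ and $c$ be analytic. The distance of* (13) *has a closed form if and only if $c$ is constant or $\chi$ has a local inverse of kind* (A) *or* (B).

**Proof.** The metric is $\chi(x_1)(\mathrm dx_1^2+g_0)$, where $g_0$ is the invariant metric on matrices of determinant one. Over each geodesic of $g_0$ lies a totally geodesic copy of the $\chi$-surface. The reduction in [9, Theorem 1], in our normalisation, reads
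$$d(\Lambda_0,\Lambda_1)=d_\chi\big((x_1(\Lambda_0),0),(x_1(\Lambda_1),s)\big),\qquad s^2=\sum_i(\rho_i-\bar\rho)^2.$$
Here the $\rho_i$ are the logarithms of the eigenvalues of $\Lambda_0^{-1}\Lambda_1$, and $\bar\rho$ is their mean. When $s>0$, regular pairs on the two sides correspond.

If $c$ is constant the surface is flat. In cases (A) and (B) we substitute $s$ into (11) and (12). Either way we obtain a closed form.

Conversely, a closed form on $P_n$ involves only finitely many functions and identities. Choose a pair with $s>0$ at which these functions are analytic and no denominator or leading coefficient vanishes. Restriction to the copy of the $\chi$-surface through that pair gives a closed form for $d_\chi$. Now apply Theorem 3. □

**Corollary 3.** *The Rao distances of the gamma family and of the von Mises family have no closed form. Neither has the distance on an ellipsoid of revolution other than a sphere.*

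**Proof.** Each metric has the form $E(r)\,\mathrm dr^2+u(r)\,\mathrm dx_2^2$, for which $uh'^2=E/u'^2$. In cases (A) and (B), $h'$ is an algebraic function of $u$.

For gamma densities with shape $r$ and mean $e^{x_2}$ we have $u=r$ and $E=\psi_1(r)-1/r$, where $\psi_1$ is the trigamma function. This has infinitely many poles, so $h'$ is not algebraic.

For von Mises densities with concentration $r$ and mean direction $x_2$ we have $u=rI_1(r)/I_0(r)$ and $E=(u/r)'$, where $I_0,I_1$ are modified Bessel functions. From $ru'=r^2-u^2$ we get
$$uh'^2=\frac{r^2-u-u^2}{(r^2-u^2)^2}.$$
If $h'$ were algebraic, then $r$ and $u$ would be algebraically dependent. But $u(r)$ has infinitely many poles.

For the ellipsoid with semi-axes $1,1,q$, where $q\ne1$,
$$h'=\frac1{2u}\sqrt{\frac{1-(1-q^2)u}{1-u}}.$$
In cases (A) and (B), $h'$ is a combination over $\mathbb C(u)$ of $1$ and square roots of linear polynomials. Square roots of distinct monic square-free polynomials are linearly independent over $\mathbb C(u)$, so this $h'$ is of neither kind. □

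## 6. Addendum

Definition 1 asks for a formula only on some open set of regular pairs. The negative results therefore exclude a closed form on every such set, however small. The formulas in the positive results are local. Far from the diagonal one must still choose among the roots of (11) and, for an incomplete metric, compare with the paths through the ends described in [9, Theorem 4].

Analytic functions of a single endpoint are unrestricted in Definition 1, but a function applied to a quantity involving both endpoints must be classical. We make no claim about formulas which apply, for instance, Lambert's $W$ function to such a quantity.

Beyond dimension two we have treated only the metrics (13). The distance $(\sum_i\rho_i^2)^{1/2}$ on $P_n$ suggests that (3) must be replaced by a wider class of expressions there, and we do not know a general criterion.
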